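# A Short Proof of the X-KB-UCB Regret Bounds under Full Gossip, and Counterexamples in General

Claude

*Autonomous unpublished manuscript*

## Abstract

X-KB-UCB is a gossip algorithm for Gaussian process (GP) bandits. Its static and time-varying regret bounds have been stated for every communication network. We show that both statements are false, so no proof at full strength exists. We then give a short, self-contained proof for the regime in which all agents hear one another in every round. It keeps the original algorithm, schedule and constants, and uses no earlier regret theorem. The kernel is normalized, and the time-varying bound needs a condition on its block length that cannot simply be dropped. For arbitrary networks and gossip periods, we prove a corrected bound with a larger exploration schedule.

## 1 Introduction

Agents optimizing a common, expensive reward can save evaluations by passing observations to their neighbors. The X-KB-UCB manuscript (Anonymous), which we call *the source*, studies this for GP rewards. Its Theorems 1 and 2 bound the regret of all arms that an agent plays or hears about, for every gossip matrix and period.

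The source's proof charges the received arms to the regret bound of GP-BUCB (its equation 55). That bound concerns batches chosen from one posterior, with each arm accounting for the earlier arms of its batch. Received arms are not generated in this way, and the two theorems are false as stated. **This paper therefore proves less than the source claims.** Its contributions are the following.

1. **A short proof under full gossip.** On the complete network with gossip in every round, we derive the stated bounds from three elementary lemmas. All agents open with the same arm, which forces the algorithm's inflation factor to be large. Once confidence widths are capped at the prior width, that factor pays for treating a whole round as one observation. The proof needs no split into local and received regret, no comparison with GP-UCB, GP-BUCB or TV-GP-UCB, and no simultaneous confidence event.
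2. **A bound for every network.** With a larger schedule, the same argument covers all gossip matrices and periods.
3. **Counterexamples.** Two examples on a directed star refute both theorems. A third refutes the time-varying theorem for a single agent.

Section 2 discusses earlier work, and Sections 3 and 4 fix the model and algorithm. Section 5 states the bounds, Section 6 gives the counterexamples, and Section 7 lists what remains open. The proofs are in the appendix.

## 2 Related Work

**GP bandits.** The discretization and the conversion of variances into information gain are due to Srinivas et al. (2012). Bounding the expected excess of the reward over a confidence bound is the method of Russo & Van Roy (2014). Only our result for general networks uses an outside theorem, the self-normalized inequality of Abbasi-Yadkori (2013).

**Centralized batch selection.** The inflation factor comes from Desautels et al. (2014). Chan et al. (2021) analyze parallel UCB without diversity inside a batch. Takeno & Iwazaki (2026) cap instantaneous regret to improve the dependence on batch size. We use a similar cap to avoid paying the inflation factor twice.

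**Time-varying GP bandits.** The drift model and the division into blocks are from Bogunovic et al. (2016). Mandl & Kekkonen (2026) obtain a noise-dependent drift term that is quadratic in the block length, up to an information-gain factor. Lemma 2(ii) is a close variant. They also apply Markov's inequality to accumulated confidence failures, as we do.

**Decentralized and cooperative bandits.** The bounds of Dubey & Pentland (2020) and Zerefa et al. (2024) depend on clique covers of the network. The source's bounds have no such dependence, and our star examples exploit this.

## 3 Problem and Notation

There are $N$ agents and $n$ rounds (the source's $T_{\rm iter}$). The domain $D\subset[0,r]^d$ is compact and convex. In round $t$, agent $v$ plays $x_{v,t}$ and observes $f_t(x_{v,t})$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda$ is the source's $\sigma_n^2$.

Multiples of $t_g$ are gossip rounds. In such a round, agent $a$ receives $v$'s observation from the preceding round with probability $P(a,v)$, independently of everything else. The matrix $P$ may be directed. There is nothing to send in round 1. Put
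$$N_a=\sum_{v\ne a}P(a,v),\qquad T=n+N_a\lfloor n/t_g\rfloor,\qquad H=n(1+N_a),\qquad C_1=\frac8{\log(1+1/\lambda)}.$$
Thus $H$ is the source's $T+\phi_g$. Gossip is **full** if $t_g=1$ and $P(u,v)=1$ for all $u\ne v$. In that case $T=H=Nn$.

### 3.1 Reward model

Let $f_0,g_1,g_2,\dots$ be independent $\mathcal{GP}(0,k)$ functions, and let $f_t=\sqrt{1-\epsilon}\,f_{t-1}+\sqrt\epsilon\,g_t$. The static model is $\epsilon=0$. As in the source, $k_*:=\max_xk(x,x)\le1$, and
$$\Pr\Big(\sup_{x\in D}|\partial_jf_t(x)|\ge L\Big)\le q_1e^{-(L/q_2)^2}\qquad(L\ge0,\ 1\le j\le d).\tag{1}$$
Taking $L=0$ shows that $q_1\ge1$. The source's squared exponential and Matérn kernels have $k_*=1$.

## 4 X-KB-UCB

Let $\mu_{v,t}$ and $\sigma_{v,t}^2$ be the GP regression mean and variance of $f_t$, computed from the data that $v$ holds before round $t$. Let $\hat\sigma_{v,t}^2$ be the variance after adding any arms received in round $t$. Write $\kappa=e^{2C_a}\ge1$ for the inflation factor, which all agents share. Set $\kappa_t=\kappa$ in gossip rounds and $\kappa_t=1$ otherwise. The algorithm plays
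$$x_{v,t}\in\arg\max_{x\in D}\ \mu_{v,t}(x)+\sqrt{\kappa_t\alpha_t}\,\hat\sigma_{v,t}(x).\tag{2}$$
Agents break ties by one common deterministic rule, as Section 4.2 of the source presupposes.

The source assumes that a conditional mutual information, equal to $\frac12\log(\sigma_{v,t}^2/\hat\sigma_{v,t}^2)$, is at most $C_a$. We make the same assumption: almost surely,
$$\sigma_{v,t}^2(x)\le\kappa_t\,\hat\sigma_{v,t}^2(x)\qquad\text{for all }v,t,x.\tag{3}$$
Its static schedule is
$$\alpha_t^{\rm UCB}=2\log\frac{4\pi t^2\tau_t^d}{3\delta},\qquad \tau_t=t^2dr\Lambda,\qquad\Lambda=q_2\sqrt{\log(8dq_1/\delta)}.$$
Its time-varying schedule is the maximum of this and another increasing function of order $\log t$.

Since $\tau_t$ counts grid points per axis, we take $\tau_1\ge1$. Without some such convention the schedule can be negative. Then $\alpha_1^{\rm UCB}>2.8$ and $\alpha_2^{\rm UCB}>8$. Below, $\alpha_t$ is any nondecreasing schedule with $\alpha_t\ge\alpha_t^{\rm UCB}$, which covers both of the source's choices.

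## 5 Theoretical results

### 5.1 Augmented agent regrets

Let $\Delta_{v,t}=\max_Df_t-f_t(x_{v,t})$. The regret $R_a$ is the sum of $\Delta_{v,t}$ over the observations that $a$ makes or receives, averaged over the random links. Probabilities concerning $R_a$ refer to the rewards and noise. The source claims that each of the following holds with probability at least $1-\delta$:
$$R_a\le\sqrt{2C_1(1+\kappa)H\alpha_H\gamma_H}+4\qquad(\epsilon=0),\tag{A}$$
$$R_a\le\sqrt{2C_1(\gamma_{\tilde N}+\tilde N^3\epsilon)\Big[T\alpha_T\big(\tfrac T{\tilde N}+1\big)+\kappa H\alpha_H\big(\tfrac H{\tilde N}+1\big)\Big]}+4\qquad(1\le\tilde N\le T).\tag{B}$$
Here $\gamma$ is the maximum information gain, defined in Section 5.2.

We control each decision by the capped width
$$w_{v,t}^2=\min\{k_*,\ \kappa_t\hat\sigma_{v,t}^2(x_{v,t})\}.$$

**Lemma 1.** *Under full gossip,*
$$\mathbb E\big(\Delta_{v,t}-2\sqrt{\alpha_t}\,w_{v,t}-2/t^2\big)_+\le\delta/(2t^2).$$
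*In round 1 this also holds with $\alpha_T$ and $T^2$ in place of $\alpha_t$ and $t^2$.*

### 5.2 Maximum information gain

For a list $X$ of time-stamped arms with Gram matrix $K_X$, let $\mathcal I(X)=\frac12\log\det(I+K_X/\lambda)$. Let $\gamma_B$ be its maximum over $B$ arms, repeats allowed, in the static model.

**Lemma 2.** *Let $X$ consist of $B$ arms, forming nonempty batches $X_1,X_2,\dots$ in consecutive rounds. Let $S_t$ be the sum over $x\in X_t$ of the GP variance of $f_t(x)$ given the earlier batches.*

*(i) We have $\sum_t\min\{1,S_t\}\le\frac14C_1\mathcal I(X)$ and $\sum_t\min\{1+\lambda,S_t\}\le\frac38C_1\mathcal I(X)$.*

*(ii) If $\epsilon=0$, then $\mathcal I(X)\le\gamma_B$. For every $\epsilon$ and every integer $\tilde N\ge1$,*
$$\mathcal I(X)\le\Big(\frac B{\tilde N}+1\Big)\Big(\gamma_{\tilde N}+\frac{\tilde N^2\epsilon}{4\lambda}\Big).$$

Write $G_B$ for the infimum of the applicable bounds in (ii).

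### 5.3 KB overconfidence

Hypothesis (3) is meant to preserve optimism. It also forces a lower bound on $\kappa$.

**Lemma 3.** *Under full gossip, if $n\ge2$ or $N=1$, then $Nk_*\le\kappa(1+\lambda)(1+N\epsilon/\lambda)$.*

### 5.4 Main theorems

**Theorem 1 (static reward).** *Assume full gossip, $k_*=1$ and $\epsilon=0$. With probability at least $1-\delta$,*
$$R_a\le\sqrt{2C_1\kappa T\alpha_T\gamma_T}+4.$$

**Theorem 2 (time-varying reward).** *Assume full gossip and $k_*=1$. With probability at least $1-\delta$, for every integer $\tilde N\ge1/\lambda$,*
$$R_a\le\sqrt{2C_1\kappa T\alpha_T\big(\tfrac T{\tilde N}+1\big)(\gamma_{\tilde N}+\tilde N^3\epsilon)}+4.$$

*For $k_*<1$, both theorems hold with $5N$ in place of $4$.*

Since $H=T$, these are (A) and (B) with $1+\kappa$ improved to $\kappa$. They allow any number of agents and any $C_a$ satisfying (3).

Other networks raise a further difficulty. A received arm may depend on rewards that the receiver never sees. Its location then carries information about $f_t$, so the GP formulas need not give the receiver's conditional law. A larger schedule compensates for this.

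**Theorem 3 (every network).** *Let $P$, $t_g$, $\epsilon$ and $k_*\le1$ be arbitrary, and use $\alpha_t=100(\alpha_t^{\rm UCB}+G_{Nt})$. With probability at least $1-\delta$,*
$$R_a\le\sqrt{C_1WT\alpha_nG_n}+5(1+N_a),\qquad W=\begin{cases}\kappa+N_a,&t_g\ge2,\\ \kappa(1+N_a),&t_g=1.\end{cases}$$

If $t_g\ge2$ and $\kappa\ge N_a$, then $W\le2\kappa$, so the leading term has the form of Theorem 1 with the larger schedule. For a static squared exponential kernel, $\gamma_B=O(\log^{d+1}B)$ (Srinivas et al., 2012). With $N$ and $\kappa$ fixed, Theorem 3 then gives $R_a/T\to0$ on every network.

## 6 Counterexamples

All examples use $D=[0,2\pi]$, the kernel $k(x,x')=\cos(x-x')$, and the source's schedules. In a *star with $m$ leaves*, agent $a$ hears $m$ other agents with probability 1, and there are no other links. Each example satisfies (1) and (3).

**Proposition 1 (any gossip period).** *Fix $t_g$. Take a star with $m=n$ leaves, $\lambda=n$, $\epsilon=0$ and $\delta=10^{-3}$. Use the source's own choice $C_a=(N-1)/(2\lambda)=1/2$. Then claim (A) is false for large $n$, whatever policy the leaves follow.*

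**Proposition 2 (unit noise).** *Fix $\delta$. Take a star with $m=n^3$ leaves, $\lambda=t_g=1$, $\epsilon=0$ and $\kappa=1+m$. The probability that inequality (A) holds tends to 0.*

Both examples also refute (B): take $\tilde N=T$ and note that $H/T$ stays bounded.

**Proposition 3 (small noise).** *Fix $\delta$. Take $N=\kappa=\epsilon=1$, $\tilde N=n$ and $\lambda=e^{-n^3}$. The probability that inequality (B) holds tends to 0.*

Theorem 2 therefore needs some relation between $\tilde N$ and $\lambda$. The noise-independent term $\tilde N^3\epsilon$ is inherited from Bogunovic et al. (2016), whose rates at fixed noise are not contradicted by this example.

Our conclusions are unchanged if $R_a$ is instead averaged over all randomness. In the upper bounds, take expectations in place of Markov's inequality. In the counterexamples, the nonnegative regret exceeds the claimed bound by an unbounded factor with probability bounded away from zero.

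## 7 Conclusion

The stated X-KB-UCB bounds fail in general and have a short proof under full gossip. A weaker bound holds on every network. We have not decided whether the original schedule achieves (A) on the complete network when $t_g\ge2$ or links are unreliable. Nor have we obtained the additive constant 4 when $k_*<1$.

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2013.

Anonymous. X-KB-UCB: Decentralized cross Kriging-Believer UCB for static and time-varying GP bandits. Manuscript under review.

I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. *AISTATS*, 2016.

J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett, and M. I. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.

T. Desautels, A. Krause, and J. W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.

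A. Dubey and A. Pentland. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020.

M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 2012.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

S. Zerefa, Z. Ren, H. Ma, and N. Li. Distributed Thompson sampling under constrained communication. arXiv:2410.15543, 2024.

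## A Appendix

### A.1 Proof of Lemma 1

Drop the indices $v,t$ from $f,\mu,\sigma,\hat\sigma$, and put $b=\sqrt{\alpha_t}$.

*Gaussian excess.* Before round $t$, agent $v$ holds all observations of rounds up to $t-2$ and its own from round $t-1$. List them in time order. Each arm is a function of the preceding rewards in the list. Hence, by Bayes' rule, $f(x)$ is conditionally $\mathcal N(\mu(x),\sigma^2(x))$. The list also determines all arms of round $t-1$, and therefore $x_{v,t}$.

A standard normal $Z$ satisfies $\mathbb E(Z-b)_+\le e^{-b^2/2}/\sqrt{2\pi}$. So, for deterministic $x$ and for $x=x_{v,t}$,
$$\mathbb E\big(\pm(f(x)-\mu(x))-b\sigma(x)\big)_+\le0.4\,e^{-\alpha_t^{\rm UCB}/2}\le\frac{\delta}{10t^2\tau_t^d}.\tag{4}$$
For deterministic $x$, the prior gives the same bound on $\mathbb E(\pm f(x)-b\sqrt{k_*})_+$.

*Grid.* Split $[0,r]^d$ into $\lfloor\tau_t\rfloor^d$ equal cubes, and project their centers onto $D$ to obtain $D_t$. Projection is nonexpansive, so each $x\in D$ has a point $[x]\in D_t$ with
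$$\|x-[x]\|_1\le\sqrt d\,\|x-[x]\|_2\le\frac{dr}{2\lfloor\tau_t\rfloor}\le\frac1{\Lambda t^2}.$$
Thus $|f(x)-f([x])|\le\eta:=L/(\Lambda t^2)$, where $L=\max_j\sup_D|\partial_jf|$. With $\ell=\log(8dq_1/\delta)>2$, assumption (1) gives
$$\mathbb E(2\eta-2/t^2)_+\le\frac{2dq_1}{t^2}\int_1^\infty e^{-\ell s^2}ds\le\frac{dq_1e^{-\ell}}{\ell t^2}\le\frac\delta{16t^2}.$$

*Regret.* Put $x=x_{v,t}$, let $x^*$ maximize $f$, and define
$$E=(\mu(x)-f(x)-b\sigma(x))_++\sum_{z\in D_t}\Big[(f(z)-\mu(z)-b\sigma(z))_++(|f(z)|-b\sqrt{k_*})_+\Big].$$
This consists of at most $4\tau_t^d$ one-sided excesses, so $\mathbb E[E]\le0.4\,\delta/t^2$. By (3) and (2),
$$\mu([x^*])+b\sigma([x^*])\le\mu(x)+b\sqrt{\kappa_t}\,\hat\sigma(x).$$
Using (3) again gives $\Delta_{v,t}\le2b\sqrt{\kappa_t}\,\hat\sigma(x)+\eta+E$. Also,
$$\Delta_{v,t}\le f([x^*])-f([x])+2\eta\le2b\sqrt{k_*}+2\eta+E.$$
Together these give $\Delta_{v,t}\le2bw_{v,t}+2\eta+E$. The lemma follows because $0.4+1/16<1/2$.

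In round 1 we have $\mu=0$, so the maximizers in (2) do not depend on $\alpha_1$. The argument therefore also applies with $\alpha_T$ and $\tau_T$. ∎

### A.2 Proof of Lemma 2

(i) Let $\Sigma_t$ be the covariance matrix of batch $t$ given the earlier batches. Its trace is $S_t$. Taking Schur complements,
$$2\mathcal I(X)=\sum_t\log\det(I+\Sigma_t/\lambda)\ge\sum_t\log(1+S_t/\lambda).$$
By concavity, $\min\{y,S\}\le h(y)\log(1+S/\lambda)$, where
$$h(y)=\frac y{\log(1+y/\lambda)}=\lambda\int_0^1(1+y/\lambda)^s\,ds.$$
Here $h(1)=C_1/8$. The integral shows that $h\ge\lambda$ and $h'\le1/2$, so $h(1+\lambda)\le h(1)+\lambda/2\le\frac32h(1)$. Both inequalities follow.

(ii) The static bound is the definition of $\gamma_B$. For the other bound, list $X$ in time order and cut it into at most $B/\tilde N+1$ blocks of at most $\tilde N$ arms. By Schur complements, $\mathcal I$ is subadditive over blocks.

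In a block starting at time $s$, the function $f_t$ is $(1-\epsilon)^{(t-s)/2}f_s$ plus a remainder independent of $f_s$, whose variance is at most $(t-s)\epsilon$. The $i$th arm of the block has $t-s\le i-1$. The block's Gram matrix is therefore $QKQ+K'$, where $K$ is a static Gram matrix, $Q$ is a diagonal contraction, $K'\succeq0$, and $\operatorname{tr}K'\le\tilde N^2\epsilon/2$. Concavity of $\log\det$ gives
$$\log\det\Big(I+\frac{QKQ+K'}\lambda\Big)\le\log\det\Big(I+\frac{QKQ}\lambda\Big)+\frac{\operatorname{tr}K'}\lambda\le2\gamma_{\tilde N}+\frac{\tilde N^2\epsilon}{2\lambda}.$$
The last step uses $K^{1/2}Q^2K^{1/2}\preceq K$. ∎

### A.3 Proof of Lemma 3

The case $N=1$ is immediate. Otherwise, all agents first play the same arm $x$, and $k(x,x)=k_*$. In round 2, $\sigma$ accounts for one observation of $x$, while $\hat\sigma$ accounts for $N$. By (3),
$$\frac{\lambda k_*}{1+\lambda}\le\epsilon k_*+(1-\epsilon)\frac{\lambda k_*}{\lambda+k_*}\le\kappa\Big(\epsilon k_*+(1-\epsilon)\frac{\lambda k_*}{\lambda+Nk_*}\Big)\le\kappa\Big(\epsilon+\frac\lambda N\Big).$$
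Multiply by $N(1+\lambda)/\lambda$. ∎

### A.4 Proof of Theorems 1 and 2

If $n=1$, nothing is sent. We may then take $N=1$, since the bounds increase with $T$. Thus Lemma 3 applies.

Let $X$ list all $T$ arms played, and put $U=\sum_{v,t}w_{v,t}^2$. Under full gossip, $\hat\sigma_{v,t}$ accounts for all earlier rounds, so $S_t=\sum_v\hat\sigma_{v,t}^2(x_{v,t})$. Lemmas 3 and 2(i) give
$$U\le\sum_t\min\{Nk_*,\kappa S_t\}\le\kappa\sum_t\min\{1+\lambda,S_t\}+\kappa T\epsilon(1+1/\lambda)\le\tfrac38C_1\kappa J,\tag{5}$$
where
$$J=\mathcal I(X)+\tfrac13T\epsilon(1+1/\lambda)\log(1+1/\lambda).$$
If $\epsilon=0$, then $J\le\gamma_T$. If $\tilde N\ge1/\lambda$, the second term of $J$ is at most $\frac23T\tilde N^2\epsilon$. Lemma 2(ii) and $\frac14+\frac23<1$ then give $J\le(T/\tilde N+1)(\gamma_{\tilde N}+\tilde N^3\epsilon)$.

Sum the positive parts in Lemma 1, using its second form in round 1, and apply Markov's inequality. By Cauchy–Schwarz, with probability at least $1-\delta$,
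$$R_a\le\sum_{v,t}\Delta_{v,t}\le2\sqrt{\alpha_TTU}+\frac{5N}{2T^2}+\frac{5N}2\sum_{t=2}^nt^{-2}.$$
The last two terms total at most $5N$. With (5), this settles the case $k_*<1$.

If $k_*=1$, round 1 alone gives $U\ge N$. The middle term is below 4. The last term vanishes unless $n\ge2$, in which case $\alpha_T>8$. Since $\sum_{t\ge2}t^{-4}<1/12$, Cauchy–Schwarz bounds that term by
$$\tfrac52N\sqrt{n/12}\le0.73\sqrt{TU}\le0.3\sqrt{\alpha_TTU}.$$
Hence $R_a\le2.3\sqrt{\alpha_TTU}+4$. Substitute (5) and use $\frac38(2.3)^2<2$. ∎

### A.5 Proof of Theorem 3

We use the following inequality (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). Let $z_i$ be predictable vectors in a separable Hilbert space, let $\zeta_i$ be adapted and conditionally standard normal, and put $A=\sum_i z_i\otimes z_i$. For $s>0$, with probability at least $1-e^{-s^2/2}$,
$$\Big\|\sum_i\zeta_iz_i\Big\|^2_{(I+A)^{-1}}\le\log\det(I+A)+s^2.\tag{6}$$

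*Confidence.* Lemma 1 used full gossip only to obtain (4). We prove (4) for the new schedule. Condition on all links, and put $G=G_{Nt}$.

Write $f_t(x)=\xi(\phi(x,t))$, where $\phi$ is a feature map of the space-time kernel and $\xi$ is an isonormal process. List all agents' observations before round $t$ in time order, with features $\phi_i$ and noises $\varsigma_i$. Let $O$ index those held by $v$, and define
$$\bar V_i=I+\lambda^{-1}\sum_{j\le i}\phi_j\otimes\phi_j,\qquad V=I+\lambda^{-1}\sum_{i\in O}\phi_i\otimes\phi_i,\qquad M=\lambda^{-1}\sum_{i\in O}\varsigma_i\phi_i.$$
For the final matrix $\bar V$ we have $\det V\le\det\bar V\le e^{2G}$.

Let $x$ be determined by the listed rewards, and put $\psi=V^{-1}\phi(x,t)$. The regression formulas give
$$f_t(x)-\mu(x)=\xi(\psi)-\langle\psi,M\rangle,\qquad\|\psi\|\le\|\psi\|_V=\sigma(x).$$
Given the whole list, $\xi(\psi)$ is Gaussian with variance at most $\|\psi\|^2$ and mean $\langle\bar\xi,\psi\rangle$. Here $\bar\xi=\sum_i\zeta_iz_i$, the $\zeta_i$ are the standardized prediction errors, and
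$$z_i=\frac{\bar V_{i-1}^{-1}\phi_i}{\sqrt{\lambda+\langle\phi_i,\bar V_{i-1}^{-1}\phi_i\rangle}},\qquad z_i\otimes z_i=\bar V_{i-1}^{-1}-\bar V_i^{-1}.$$
So $I+A=2I-\bar V^{-1}$, which is dominated by both $2I$ and $\bar V$.

Apply (6) to $\bar\xi$. Apply it also to $M$, with $\xi$ included in the filtration, and apply the Gaussian tail bound to $\xi(\psi)-\langle\bar\xi,\psi\rangle$. Outside an event of probability $3e^{-s^2/2}$,
$$|f_t(x)-\mu(x)|\le\sigma(x)\big[s+(1+\sqrt2)\sqrt{2G+s^2}\big]\le4\sigma(x)(s+\sqrt{2G}).$$
For $s_0=2\sqrt{\alpha_t^{\rm UCB}}>3$, we have $4(s_0+\sqrt{2G})\le\sqrt{\alpha_t}$. Since $\sigma\le1$, the left side of (4) is at most
$$12\int_{s_0}^\infty e^{-s^2/2}ds\le4e^{-2\alpha_t^{\rm UCB}}\le0.4\,e^{-\alpha_t^{\rm UCB}/2}.$$
The first inequality of Lemma 1 therefore holds on every network.

*Summation.* Let $p_{v,t}$ be the probability that $a$ makes or receives observation $(v,t)$. Delivery is independent of $\Delta_{v,t}$ given the reward functions and noise, so $R_a$ is the average over links of $\sum p_{v,t}\Delta_{v,t}$. Moreover,
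$$\sum p_{v,t}\le T,\qquad\sum p_{v,t}t^{-2}\le2(1+N_a).$$
Additional data only lower GP variances. Lemma 2, applied to each agent's own arms, thus gives $\sum_t\hat\sigma_{v,t}^2(x_{v,t})\le C_1G_n/4$. When $t_g\ge2$, every transmitted arm was chosen with $\kappa_t=1$. In both cases, therefore,
$$\sum p_{v,t}w_{v,t}^2\le WC_1G_n/4.$$
Apply Markov's inequality to the $p_{v,t}$-weighted positive parts in Lemma 1, averaged over links. Cauchy–Schwarz gives $R_a\le2\sqrt{\alpha_nT\cdot WC_1G_n/4}+5(1+N_a)$ with probability at least $1-\delta$. ∎

### A.6 Proofs of the counterexamples

Here $f(x)=\langle\xi,u(x)\rangle$, with $u(x)=(\cos x,\sin x)$ and $\xi\sim\mathcal N(0,I_2)$. Thus $\max f=\sup|f'|=|\xi|$, and (1) holds with $q_1=1$ and $q_2=\sqrt2$. Also $\mathbb E|\xi|=\sqrt{\pi/2}>5/4$ and $\gamma_B\le\log(1+B/\lambda)$.

An agent's precision matrix is $V=I+\lambda^{-1}\sum_i u_iu_i^\top\succeq I$. Receiving $m$ arms adds at most $(m/\lambda)V$. Hence (3) holds whenever $\kappa\ge1+m/\lambda$, as it does in both stars. A leaf hears nobody, so its GP posterior is its true posterior. Write $\bar\xi_t$ for its posterior mean of $\xi$ before round $t$.

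**Proposition 1.** For a leaf, $\operatorname{tr}(I-V^{-1})\le\operatorname{tr}(V-I)\le n/\lambda=1$. Therefore $\mathbb E|\bar\xi_t|^2=\mathbb E\operatorname{tr}(I-V^{-1})\le1$. Every arm it plays has expected reward at most 1, and so expected regret above $1/4$.

Agent $a$ receives $Q=\Theta(n^2)$ arms. Their total regret $Y\le R_a$ satisfies $\mathbb EY\ge Q/4$ and $\mathbb EY^2\le4Q^2\mathbb E|\xi|^2=8Q^2$. The Paley–Zygmund inequality gives
$$\Pr(Y\ge Q/8)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac1{512}>\delta.$$
But $C_1=O(n)$, $H=O(n^2)$ and $\kappa=e$, so the right side of (A) is $O(n^{3/2}\log n)$. ∎

**Proposition 2.** Call a leaf *good* if $|\bar\xi_t|\le n/4$ for all $t\le n$. Since $\mathbb E|\bar\xi_t|^2\le2$, a leaf fails to be good with probability at most $32/n$. At least half the leaves are therefore good with probability at least $1-64/n$.

Fix a good leaf and put $s_t=\max_x\sigma_t(x)$. Its precision satisfies $V_t\preceq tI$, so $s_t\ge n^{-1/2}$. Since $\kappa\alpha_t\ge n^3$, rule (2) gives
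$$\sigma_t(x_t)\ge s_t-2|\bar\xi_t|n^{-3/2}\ge s_t/2\ge s_n/2.$$
Lemma 2(i) yields $(n-1)s_n^2\le C_1\gamma_n$. The smallest eigenvalue of $V_n$, which is $s_n^{-2}$, is thus $\Omega(n/\log n)$.

Let $z$ be a unit vector perpendicular to $\xi$. Because $1-\cos\theta\ge\frac12\sin^2\theta$, the leaf's transmitted arms have total regret at least
$$\frac{|\xi|}2\sum_{t<n}\langle u(x_t),z\rangle^2=\frac{|\xi|}2(z^\top V_nz-1)=\Omega(|\xi|\,n/\log n).$$
So $R_a=\Omega(|\xi|\,mn/\log n)$ with probability tending to 1. The right side of (A) is $O(m\sqrt n\log n)$, and $|\xi|>0$ almost surely. ∎

**Proposition 3.** Since $\epsilon=1$, the function $f_t$ is independent of the past. By rotation invariance, the regrets are i.i.d. with mean $\sqrt{\pi/2}$. Hence $\Pr(R_a\ge n)\to1$.

On the other hand, $C_1\le8/n^3$ and $\gamma_n\le2n^3$. So $C_1(\gamma_n+n^3)\le24$, and the right side of (B) is $O(\sqrt{n\log n})$. ∎
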